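# Stochastic Safe Action Model Learning Without Tensors

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that plans with a learned model needs to know where the model can be trusted. Deng and Juba (2026) gave safety and approximate completeness guarantees for stochastic domains in which each action has at most $r$ outcomes, using tensor decomposition and semidefinite programming. We give an elementary proof of both guarantees, with a smaller sample bound. It rests on a short induction showing that a distribution with small support is stably determined by its marginals on logarithmically many coordinates. For constant $r$, our learner runs in polynomial time and describes each action by a list of rules. The same proof covers the output format of Deng and Juba, a single probabilistic block per action, but without the time bound. This exception is necessary: unless NP = RP, no polynomial-time learner achieves the guarantees in that format, even for $r=3$.

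**Keywords:** offline learning; stochastic planning; sparse distributions

## 1. Introduction

A planner needs a description of when each action may be taken and what it does. Safe action model learning builds this description from recorded executions. The learned model must be *safe*, meaning that it is accurate wherever it permits an action. It must also be *approximately complete*, meaning that it permits enough actions to do nearly as well as the demonstrator. The difficulty is that a transition reveals only part of an action's effect, since setting a literal that is already true leaves no trace.

Juba and Stern (2022) solved this problem when the effects on different fluents are independent. Deng and Juba (2026) allow correlated effects, provided that each action has at most $r$ outcomes. They estimate a partially observed moment tensor, and prove that its observed blocks decompose uniquely using Kruskal's theorem and the linear independence of Boolean tensor powers. They then decompose the blocks by Jennrich's algorithm and join the pieces by a sequence of semidefinite programs. Their main result consists of safety (their Theorem 5), approximate completeness (their Theorem 6), and polynomial running time for constant $r$.

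**Contributions.** We *first* observe that no decomposition is needed. Every distribution on $r$ outcomes that roughly matches the well-sampled small marginals is safe. This proves both theorems in their original model format, from Lemmas 1–3 and a coupling. *Second*, we obtain polynomial time by matching marginals on only $r$ literals at once (Lemmas 4–6). The output is a list of rules, each with a conjunctive condition and at most $r$ outcomes. *Third*, the bounds improve. Safety needs no minimum sample size. For constant $r$, the leading factor in the sample bound for completeness falls from $L^3|F|^{2\log r+1}/\epsilon^6$ to $L^2|F|^{\lfloor\log r\rfloor+1}/\epsilon^5$. Here $F$ is the set of fluents and $L$ is the expected trajectory length. The statistical analysis uses no outside results except the Hoeffding and Chernoff bounds.

*Finally*, we correct one point. Deng and Juba claim polynomial time for a learner that outputs one unconditional list of outcomes per action. We obtain that format and that running time separately, and we show that obtaining them together would imply NP = RP (Appendix A). The main proof does not depend on this appendix.

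**Related work.** The clauses in our preconditions are those of Deng and Juba, who build on Stern and Juba (2017) and Juba and Stern (2022). Identifiability from moments of logarithmic degree appears in Chen and Moitra (2019). Recovery of an $r$-sparse distribution from sets of about $\log r$ coordinates, with errors amplified by $r^{O(\log r)}$, is due to Wigderson and Yehudayoff (2016). Lemma 1 is a direct form of their halving argument, and we do not claim its idea as new.

Solving for a few coordinates and then extending to the others is familiar from learning mixtures (Feldman et al., 2008). The count in Lemma 5 is the one behind Bondy's theorem (1972). Trusting an estimate after a fixed number of visits, and accumulating one-step errors, follow Kearns and Singh (2002). Rules of our kind were used by Pasula et al. (2007), and proxy actions by Juba et al. (2021). Our hardness proof is in the spirit of the coloring reductions of Honeyman et al. (1980) and Pitt and Valiant (1988).

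## 2. Preliminaries

We fix the setting and then prove the one combinatorial fact that we need. Throughout, $\log$ has base 2 and TV denotes total variation distance.

### 2.1. Stochastic safe action model learning

A domain has a set $F$ of Boolean fluents and a set $A$ of actions. Let $\Lambda$ be the set of all $n=2|F|$ literals, and let $Z(s)$ be the set of literals that are false in state $s$. An *outcome* is a set $e\subseteq\Lambda$ with no complementary pair. Applying it makes its literals true and leaves the other fluents unchanged. Thus:

> Given $s$, the next state determines, and is determined by, the set $e\cap Z(s)$.

In the true model $M^*$, each action has a precondition, which is a conjunction of literals, and a distribution $P$ on at most $r$ outcomes. Each use of the action draws a fresh outcome from $P$. The learner knows $r$. We take $|F|\ge2$ and $r\ge 2$, since $r=1$ is the deterministic setting of Stern and Juba (2017). For a distribution $Q$ on sets of literals, $Q_J$ denotes the law of $e\cap J$ when $e\sim Q$.

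A problem consists of an initial state and a goal. A policy may depend on the history, randomize, and stop. It is *legal* in a model if it only ever selects actions that the model permits at the current state. The learner receives $m$ independent finite trajectories. Each is produced by drawing a problem and a legal policy from a fixed distribution and running the policy in $M^*$.

The learner is also given a horizon $H\ge1$ and parameters $\epsilon,\delta\in(0,1)$. We set

$$
d=\lfloor\log r\rfloor+1,\qquad K=2^{d(d+3)/2},\qquad \gamma=\frac{\epsilon}{9rH},\qquad \eta=\frac{\gamma}{2K},
$$

$$
B=|A|\sum_{j=0}^{d}\binom nj,\qquad N=\left\lceil \frac1{\eta^{2}}\ln\frac{2^{d+2}B}{\delta}\right\rceil .
$$

### 2.2. Stable Boolean identification

**Lemma 1.** *Let $k\ge0$, and let $f:\{0,1\}^V\to\mathbb R$ be nonzero at fewer than $2^{k+1}$ points. Suppose that $|\sum_{x\in C}f(x)|\le\theta$ for every subcube $C$ obtained by fixing at most $k$ coordinates. Then $|f(x)|\le K_k\theta$ for all $x$, where $K_k=2^{k(k+3)/2}$.*

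**Proof.** We use induction on $k$. If $k=0$, there is at most one nonzero value, and it equals the sum over the whole cube.

For $k\ge1$, choose a point $z$ so that, for each coordinate $i$, at most half of the support lies in the half-cube $\{x: x_i\ne z_i\}$. The restriction of $f$ to this half-cube satisfies the hypotheses for $k-1$. These half-cubes cover every point except $z$, so $|f(x)|\le K_{k-1}\theta$ for all $x\ne z$. The sum over the whole cube now gives

$$
|f(z)|\le\theta+(2^{k+1}-1)K_{k-1}\theta\le 2^{k+1}K_{k-1}\theta=K_k\theta. \qquad\blacksquare
$$

## 3. Overview of Our Approach

We treat each action $a$ separately, and usually omit it from the notation.

### 3.1. Learning preconditions

Let $T$ be a set of at most $d$ literals, possibly empty. There are $B$ pairs $(a,T)$ in all. A transition $(s,a,s')$ *exposes* $(a,T)$ if $T\subseteq Z(s)$, in which case it reveals $e\cap T$. We call $T$ *known* for $a$ if at least $N$ training transitions expose $(a,T)$. We call a set of literals *covered* if all its subsets of size at most $d$ are known.

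Our aim is to permit $a$ whenever $Z(s)$ is covered. This condition is a $d$-CNF, with one clause $\bigvee_{\ell\in T}\ell$ for each unknown $T$.

### 3.2. Learning effects

For known $T$, let $\hat P_T$ be the empirical distribution of $e\cap T$ over the first $N$ transitions that expose $(a,T)$.

**Lemma 2.** *With probability at least $1-\delta/2$,*

$$
\|\hat P_T-P_T\|_\infty\le\eta\quad\text{for every action and every known }T. \tag{1}
$$

**Proof.** Fix $(a,T)$. Whether a transition exposes this pair is settled before its outcome is drawn. We may therefore generate the data by drawing an infinite i.i.d. sequence from $P$ in advance and using its next term at each exposure. If $T$ is known, then $\hat P_T$ is computed from the first $N$ terms. By Hoeffding's inequality, a given $y\subseteq T$ has its frequency among these terms off by more than $\eta$ with probability at most $2\exp(-2N\eta^2)\le\delta/(2^{d+1}B)$. There are at most $2^dB$ triples $(a,T,y)$. ∎

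A *fit on* $J\subseteq\Lambda$ is a distribution $Q$ on at most $r$ outcomes contained in $J$ such that $\|Q_T-\hat P_T\|_\infty\le\eta$ for every known $T\subseteq J$. Fits need not be unique, and any of them will do.

**Lemma 3.** *Assume (1). Then every $J$ has a fit. For every fit $Q$ on $J$ and every covered $V\subseteq J$,*

$$
\|Q_V-P_V\|_\infty\le\gamma\qquad\text{and}\qquad \mathrm{TV}(Q_V,P_V)\le r\gamma .
$$

**Proof.** The distribution $P_J$ is a fit. For the bounds, view $f=Q_V-P_V$ as a function on $\{0,1\}^V$. It is nonzero at no more than $2r<2^{d+1}$ points. Its sum over a subcube fixing a set $T$ of at most $d$ coordinates has the form $Q_T(y)-P_T(y)$. This is at most $2\eta$ in absolute value, because $T$ is known. Lemma 1 gives $\|f\|_\infty\le2K\eta=\gamma$, and hence $\frac12\|f\|_1\le r\gamma$. ∎

The **single-block model** permits $a$ exactly when $Z(s)$ is covered, and uses any fit on $\Lambda$ as the effect of $a$. This is the format of Deng and Juba: a CNF precondition and one probabilistic block. Here and below, if a required fit does not exist, we forbid the action.

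A fit on $\Lambda$ can be found by exhaustive search, so a reader interested only in the two statistical theorems may go directly to Section 5. The next section removes the exhaustive search.

## 4. Effects Algorithm

At any state, fewer than $r$ literals suffice to tell the possible next states apart. We draw the effect on those literals from a fit, and use it to decide each remaining literal separately. Write $I+\ell$ for $I\cup\{\ell\}$.

**Algorithm 1 (for each action).**

1. Compute a fit $Q^J$ on every covered set $J$ with $|J|\le r$.
2. For every covered set $I$ with $|I|<r$, do the following.
   - Consider the literals $\ell\notin I$ for which $I+\ell$ is covered. Say that such an $\ell$ *splits* $I$ if, for some $y\subseteq I$, both $Q^{I+\ell}(y)$ and $Q^{I+\ell}(y+\ell)$ exceed $\gamma$. Let $W_I$ consist of $I$ and those of these literals that do not split $I$.
   - For $y\subseteq I$, put
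     $$\phi_I(y)=y\cup\{\ell\in W_I\setminus I:\ Q^{I+\ell}(y+\ell)>\gamma\}.$$
     If this set contains a complementary pair, replace it by $\emptyset$.
   - Output **rule $I$**: *if every literal outside $W_I$ is true, draw $y\sim Q^I$ and apply $\phi_I(y)$.*

Rule $I$ has at most $r$ outcomes, and it applies at $s$ exactly when $Z(s)\subseteq W_I$. The **rule model** permits $a$ wherever one of its rules applies, and uses the first such rule. In PPDDL (Younes and Littman, 2004), this is one action with conditional effects.

We show that every rule is accurate, that there are enough rules, and that they can be listed efficiently.

**Lemma 4.** *Assume (1). For every rule $I$, the law of $\phi_I(y)$ with $y\sim Q^I$ is within $3r\gamma$ of $P_{W_I}$ in total variation.*

**Proof.** Let $e$ be an outcome with $P(e)>2\gamma$, let $y=e\cap I$, and let $\ell\in W_I\setminus I$. The set $e\cap(I+\ell)$ is one of $y$ and $y+\ell$, and by Lemma 3 its mass under $Q^{I+\ell}$ exceeds $\gamma$. Since $\ell$ does not split $I$, the other set has mass at most $\gamma$. Thus $Q^{I+\ell}(y+\ell)>\gamma$ exactly when $\ell\in e$, and so

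$$\phi_I(e\cap I)=e\cap W_I .$$

The remaining outcomes have total probability at most $2r\gamma$. Hence the law of $\phi_I(y)$ with $y\sim P_I$ is within $2r\gamma$ of $P_{W_I}$. Drawing $y$ from $Q^I$ instead adds at most $r\gamma$, again by Lemma 3. ∎

**Lemma 5.** *Assume (1). If $Z(s)$ is covered, then some rule applies at $s$.*

**Proof.** Every subset of $Z(s)$ is covered. Start with $I=\emptyset$, and add to $I$ a literal of $Z(s)$ that splits it, for as long as one exists. If $\ell$ splits $I$, then by Lemma 3 both $y$ and $y+\ell$ have positive mass under $P_{I+\ell}$, for some $y\subseteq I$. Each addition therefore increases the size of the support of $P_I$. It follows that $|I|<|\operatorname{supp}P_I|\le r$ throughout. When the process stops, $Z(s)\subseteq W_I$. ∎

**Lemma 6.** *Algorithm 1 runs in time $2^{O(r^2)}n^{r}$ times a polynomial in the input size.*

**Proof.** Since $d\le r$, there are at most $(n+1)^r$ sets $T$ or $J$ to consider. Each $\hat P_T$ takes one pass over the data. To find a fit on $J$, try each of the at most $2^{r^2}$ lists of $r$ outcomes contained in $J$. For each list, finding the probabilities is a linear feasibility problem with $r$ variables and $2^{O(r)}$ constraints. Each rule then takes $2^{O(r)}n$ table lookups. ∎

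## 5. Safety and Completeness

Let $\hat M$ be either the single-block model or the rule model. Under (1), both permit $a$ whenever $Z(s)$ is covered for $a$, by Lemmas 3 and 5 respectively.

**Theorem 7 (Safety).** *For any number of training trajectories, the following holds whenever (1) does, and hence with probability at least $1-\delta/2$. Every policy that is legal in $\hat M$ is legal in $M^*$. If such a policy takes at most $H$ steps, then from any initial state its trajectory distributions in the two models are within $\epsilon/3$ in total variation.*

**Proof.** Suppose that $\hat M$ permits $a$ at $s$. Then $\{\ell\}$ is known for every $\ell\in Z(s)$. So $a$ was taken in training while $\ell$ was false, and $\ell$ is not in the true precondition. Hence $M^*$ permits $a$ at $s$.

The next state is a function of $e\cap Z(s)$. Its distributions in the two models therefore differ by at most $3r\gamma=\epsilon/(3H)$. For the single-block model this follows from Lemma 3 with $V=Z(s)$. For the rule model it follows from Lemma 4, since $Z(s)\subseteq W_I$.

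Now couple the two executions. As long as they agree, let them take the same action, and let their next states differ with probability at most $\epsilon/(3H)$. They separate within $H$ steps with probability at most $\epsilon/3$. ∎

**Theorem 8 (Approximate Completeness).** *Suppose that a training trajectory solves its problem with probability $p$. Let $q$ be the probability that it solves the problem but takes more than $H$ steps. If $m\ge6BN/\epsilon$, then with probability at least $1-\delta$ the conclusion of Theorem 7 holds, together with the following. Draw a fresh problem, and choose a legal policy of at most $H$ steps that maximizes the probability of solving it in $\hat M$. This policy solves the problem in $M^*$ with probability at least $p-q-\epsilon$, over both the problem and the execution.*

**Proof.** Call $(a,T)$ *common* if a training trajectory exposes it with probability at least $\epsilon/(3B)$. The number of trajectories that expose a given common pair is binomial with mean at least $2N$. By the Chernoff bound, it is less than $N$ with probability at most $\exp(-N/4)\le\delta/(2B)$. So with probability at least $1-\delta$, all common pairs are known and (1) holds. Fix such a sample.

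A fresh trajectory exposes an unknown pair with probability at most $B\cdot\epsilon/(3B)=\epsilon/3$. If it exposes none, then $\hat M$ permits all of its actions. Modify the demonstrator's policy to stop rather than exceed $H$ steps or take an action that $\hat M$ forbids. On average over problems and demonstrator policies, the modified policy succeeds in $M^*$ with probability at least $p-q-\epsilon/3$.

By Theorem 7, it succeeds in $\hat M$ with probability at least $p-q-2\epsilon/3$. The maximizing policy does at least as well in $\hat M$ on each problem. By Theorem 7 again, it loses at most $\epsilon/3$ when run in $M^*$. ∎

Theorem 7 with $H=L$ contains Theorem 5 of Deng and Juba. Their Theorem 6 uses on the order of

$$
\frac{(Lr)^3|F|^{2\log r+1}|A|}{\epsilon^6}\log\frac{|F|^{\log r}|A|}{\delta}
$$

trajectories, with $\epsilon^3$ in place of $\epsilon^6$ when $L$ is a worst-case bound. They take $r$ to be constant, and in their Section 4.1 they also assume $r\le n$. Either assumption is enough for us to improve on this bound.

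**Corollary 9.** *Suppose that training trajectories succeed with probability $p$ and have expected length at most $L$, where $L\ge1$. With horizon $2L/\epsilon$, we obtain safety and success probability at least $p-\epsilon$, with confidence $1-\delta$, from*

$$
O_r\!\left(\frac{L^2|F|^{\lfloor\log r\rfloor+1}|A|}{\epsilon^5}\log\frac{|F||A|}{\delta}\right)
$$

*trajectories. If $r\le n$, the number needed is also*

$$
O\!\left(\frac{L^2|F|^{2\log r+1}|A|}{\epsilon^5}\log\frac{|F|^{\log r}|A|}{\delta}\right)
$$

*with an absolute constant. If $L$ bounds every trajectory, then horizon $L$ suffices and $\epsilon^5$ becomes $\epsilon^3$.*

**Proof.** Apply Theorem 8 with accuracy $\epsilon/2$. For $H=2L/\epsilon$, Markov's inequality gives $q\le\epsilon/2$. If $L$ bounds every trajectory, then $H=L$ gives $q=0$. The sample size is

$$O\big(BK^2r^2H^2\epsilon^{-3}\ln(2^{d+2}B/\delta)\big).$$

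Since $B\le|A|(n+1)^d$, the logarithm is $O(\log(|F|^{\log r}|A|/\delta))$, and the first bound follows.

If $r\le n$, then $2^{d-1}\le n$, so $K^2=2^{(d-1)^2+5d-1}\le32^dn^{d-1}$. Also $r^2\le4^d$ and $B\le|A|(3n/d)^d$. Hence

$$BK^2r^2\le(1536/d)^d\,|A|\,|F|^{2d-1}.$$

The first factor is bounded independently of $d$, and $2d-1\le2\log r+1$. ∎

**The constant in the horizon.** Deng and Juba state their theorem with horizon $L/\epsilon$. Their proof obtains loss $5\epsilon$ at that horizon and then rescales $\epsilon$, which amounts to horizon $5L/\epsilon$ for loss $\epsilon$. Corollary 9 reduces the 5 to 2.

Some such slack is unavoidable. Suppose that a problem needs three steps with probability $\epsilon-\tau$, needs one step of an otherwise unused action with probability $2\tau$, and is otherwise solved at the outset. Then $p=1$ and $L/\epsilon<3$. For $\tau\ll1/m$, the rare action is almost never in the sample. A safe learner must then forbid it, and so loses $\epsilon+\tau$ at horizon $L/\epsilon$.

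**Other ways to use the rules.** The proofs above hold whichever applicable rule is used. We may therefore give each rule to the planner as a separate proxy action, executed as $a$. The model then has only conjunctive preconditions and unconditional blocks of at most $r$ outcomes, just as $M^*$ does.

We may also avoid listing the rules. After tabulating the $B=|A|n^{O(\log r)}$ small sets, we permit $a$ when $Z(s)$ is covered. The process in Lemma 5 then finds an applicable rule on demand, using $O(rn)$ fits.

## 6. Conclusions and Future Work

Safe learning of actions with few outcomes does not require identifying the outcomes. It is enough to match the small marginals that have been seen often, and to act where those marginals control the next state. Two quantitative questions remain. Can an explicit model be written down in time $n^{O(\log r)}$ for fixed $r$, as opposed to our $n^{O(r)}$? Can the factor $K=r^{O(\log r)}$ be made polynomial in $r$ while keeping marginals of size $O(\log r)$?

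## Appendix A. Hardness of Learning a Single Block

Algorithm 1 of Deng and Juba joins local fragments into one global list of outcomes for each action. We show that this task can encode graph coloring.

**Proposition 10.** *Suppose that a learner uses time and samples polynomial in $|F|$ and $1/\epsilon$, and outputs for each action an arbitrary precondition and one explicit list of outcomes with their probabilities. Suppose that, with probability at least $1/2$, its model is both safe within $\epsilon$ and complete with loss at most $\epsilon$. Then NP = RP. This holds even for $r=3$, one action, and training trajectories of length one.*

**Proof.** Given a graph $G$, introduce a goal fluent $g$ and a fluent $x_{v,c}$ for each vertex $v$ and color $c\in\mathbb Z_3$. Consider the sets

$$C_v=\{x_{v,0},x_{v,1},x_{v,2}\}\qquad\text{and}\qquad C_{uv,c}=\{x_{u,c},x_{v,c}\}$$

for all vertices $v$, edges $uv$, and colors $c$. Let $k$ be the number of these sets. To draw a problem, choose one set $C$ uniformly, and start in the state where exactly $g$ and the fluents of $C$ are false. The demonstrator takes the only action once.

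Suppose that $G$ has a proper 3-coloring $\chi$. Give the action an empty precondition and the three equally likely outcomes

$$e_i=\{g\}\cup\{x_{v,\chi(v)+i}: v\text{ a vertex}\},\qquad i\in\mathbb Z_3 .$$

The goal is always reached, so $p=1$. If $C=C_v$, one uniformly random fluent of $C$ becomes true. If $C=C_{uv,c}$, then the first fluent, the second, or neither becomes true, each with probability $1/3$. This distribution does not depend on $\chi$, so we can generate training data from $G$ alone.

Run the learner on these data with $\epsilon=1/(2k)$, and suppose that its guarantees hold. It must permit the action at all $k$ initial states, since forbidding one would lose $1/k>\epsilon$. Draw an outcome $e$ from the learned list. By safety, $e$ misses a given $C_v$ with probability at most $\epsilon$, and contains all of a given $C_{uv,c}$ with probability at most $\epsilon$. With probability at least $1/2$, none of these $k$ events occurs. In that case, giving each vertex $v$ any color $c$ with $x_{v,c}\in e$ yields a proper coloring.

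On an arbitrary graph, run this procedure up to its polynomial time bound, and accept only if it produces a proper coloring. It accepts 3-colorable graphs with constant probability and never accepts other graphs. Hence 3-colorability is in RP. ∎
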